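# Closed-Loop Hide-and-Seek with Unreliable Bearings

Claude

*Autonomous unpublished manuscript*

**Abstract**— A treasure is hidden at one of $N$ known points. A seeker who inspects a point without finding it obtains one measurement of its bearing. The hider may distort every measurement by any angle up to $\pi-\alpha$, and with probability up to $q$ he may report anything. We prove that in the plane, if $q$ is below a threshold polynomial in $\alpha$, the seeker's expected travel can be kept within a constant factor of her distance to the treasure. The factor is polynomial in $1/\alpha$ and depends on neither the number nor the arrangement of the points. If a bounded number of repeated readings per point is allowed, we obtain a dichotomy for planar sensors described by a closed family of convex sets of output laws, one for each bearing. Either the hider can make the sensor useless, or a constant factor is attainable. For the sensor above, this transition occurs exactly at $q=\alpha/\pi$. In dimension $d\ge3$, for $\alpha\le\pi/2$ and small $q$, the worst-case security level for points in the unit ball has order $N^{1-1/(d-1)}$.

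## I. INTRODUCTION

Games with feedback are large because a policy must specify an action for every history of observations. Bopardikar, Borri, Hespanha, Prandini and Di Benedetto [1] proposed solving random subgames of large zero-sum games. Their guarantees do not depend on the size of the game, but they hold against an opponent who also samples. Their example is a planar hide-and-seek game with $N$ hiding places and $N!$ routes, and they end by asking about versions in which the seeker measures the location of the treasure.

Without measurements, this game has value of order $\sqrt N$ for the worst arrangements in the unit disc. We ask how good a sensor must be to remove the dependence on $N$ against *every* opponent. An extremely poor one suffices. It may be off by $179^\circ$ at the hider's discretion, fail at a small constant rate, and be readable only once at each hiding place and nowhere else.

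### Related Work

Borri et al. [2] study a closed-loop game with separate, randomly oriented, error-free half-plane sensors. Given enough sensors, their heuristic travels $O(\log N)$ in expectation.

The closest work is by Bouchard, Dieudonné, Pelc and Petit [3]. Their agent must come within distance $1$ of a treasure at distance $D$. Wherever it stops, it receives an angle that always contains the treasure. They obtain cost $O(D)$ for angles up to $\pi$, and $O(D^{2-\varepsilon})$ for angles bounded away from $2\pi$. Cabello and Giannopoulos [4] obtain a constant competitive ratio from distance estimates that are always valid and available everywhere. Noisy searching is studied in [5] for repeatable comparisons and in [6] for permanently faulty pointers in trees.

Our sweep descends from staircase search in a sorted matrix [7]. The multiscale analysis follows the quantitative rectifiability of Jones [8] and David and Semmes [9]. Lemma IV.1 uses a discrete Marcinkiewicz integral [10]. Lemma IV.3 is a form of a known jump inequality [11], proved here for completeness.

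### Contributions

First, we prove a size-independent bound for every finite planar set, under a sufficiently small constant failure rate. The seeker cannot choose convenient places to measure, and she cannot remove failures by repetition.

Second, we classify a general family of planar direction sensors when readings can be repeated. In the model of [3], this gives $O(D)$ expected travel and $O(D)$ expected readings at every failure rate below the one at which hints can be pure noise.

Third, we find the exact worst-case order in every higher dimension, for small failure rates.

### Organization

Section II defines the game. Section III states the planar guarantee and derives it from a reduction, which Section IV proves. Section V treats general sensors and higher dimensions.

## II. CLOSED-LOOP HIDE-AND-SEEK GAME

Both players know a set $P\subset\mathbb R^d$ of $N$ points. The hider selects $t\in P$. The seeker starts at the origin and *visits*, that is, inspects, points of her choice until she visits $t$. She pays the distance traveled. Her first visit to a point $p\ne t$ returns a unit vector $u_p$.

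Let $B(z,r)$ denote a closed ball, and define the open cone
$$\Gamma(p,v,\theta)=\{z\ne p:\angle(z-p,v)<\theta\}.$$
A measurement is *wrong* if $\angle(u_p,t-p)>\pi-\alpha$, or equivalently if $t\in\Gamma(p,-u_p,\alpha)$.

**Assumption II.1 (Failure rate)** Given $t$ and everything that has happened earlier, each measurement is wrong with probability at most $q$. Subject to this, the hider chooses the measurements adaptively. ∎

The seeker's security level $V(P)$ is the infimum, over her mixed policies, of the worst-case expected travel. Let $V_N$ be its supremum over $N$-point subsets of the unit ball.

**Remark II.1 (Useless measurements)** Suppose the hider can generate measurements independently of $t$ while $t$ ranges over $n$ points at mutual distances at least $\sigma$. Hiding uniformly then forces expected travel at least $(n-1)\sigma/2$. Applying this to a grid, and using the tour bound of [12], gives $V_N=\Theta(N^{1-1/d})$ when there are no measurements. ∎

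In the analysis, procedures continue after visiting $t$, where they receive an arbitrary measurement that counts as correct. This can only overestimate the cost.

## III. SIZE-INDEPENDENT GUARANTEE IN THE PLANE

**Theorem III.1 (Planar guarantee)** There is an absolute constant $C$ with the following property. Let $0<\alpha\le1/2$, and suppose Assumption II.1 holds with $q\le\alpha^C$. For every finite $P\subset\mathbb R^2$, the seeker has a pure policy such that, against every hider and for every $t\in P$,
$$\mathbb E[\text{distance traveled}]\le\alpha^{-C}|t|.$$

Thus the seeker does as well, up to a constant factor, as if she knew where the treasure was. Larger $\alpha$ are covered by the case $\alpha=1/2$.

**Remark III.1 (Dependence on $\alpha$)** Both polynomial dependences are necessary. If $q\ge\alpha/\pi$, uniformly random measurements are admissible. For the travel bound, take an even $m\le\cot\alpha$ and the points $(i/m+j/m^2,\ j/m)$ with $0\le i,j<m/2$. They are $1/m$ apart or more, and all slopes between them have absolute value at most $m$. A constant vertical measurement is therefore never wrong. Remark II.1 gives travel $\Omega(1/\alpha)$ as $\alpha\to0$. ∎

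Call a quantity *polynomial* if it is at most $\alpha^{-C'}$ for an absolute constant $C'$. The theorem rests on the following statement.

**Proposition III.2 (Reduction)** Under the assumptions of Theorem III.1, there is a polynomial $L_1$ with the following property. Let $X$ be a nonempty set of unvisited points in a disc of radius $\rho$.

1. On every run, the seeker makes a closed walk from the center, of length at most $L_1\rho$, that visits at least one point of $X$. She then outputs discs centered on this walk, of total radius at most $\rho/4$.
2. If $t\in X$, then, given the past, with probability at least $3/4$ the treasure is visited or lies in an output disc.

*Proof of Theorem III.1:* For $X$ in a disc $B$ of radius $\rho$, the procedure $\mathrm{Search}(X,B)$ does the following twice, stopping if all of $X$ has been visited. It applies the reduction to the unvisited points of $X$. It then retraces that walk, calling $\mathrm{Search}(X\cap B',B')$ at the center of each output disc $B'$.

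By induction on the number of unvisited points of $X$, its length is at most
$$2\,(2L_1\rho+8L_1\rho/4)=8L_1\rho,$$
and it misses a treasure in $X$ with conditional probability at most $(1/4+1/4)^2=1/4$.

Visit the origin first if it belongs to $P$. Let $\rho_0$ be the least nonzero norm in $P$, and call Search on the points in $B(0,2^k\rho_0)$ for $k=0,1,\dots$. For $t\ne0$, the first radius $R\ge|t|$ satisfies $R<2|t|$. The expected travel is at most
$$8L_1\Big(R+\sum_{i\ge0}4^{-i}2^iR\Big)\le48L_1|t|.\qquad∎$$

## IV. THE REDUCTION

The reduction proceeds in rounds. Each round confines the remaining candidates near a few Lipschitz graphs, and creates an empty disc beside each candidate in a prescribed direction. A Lipschitz graph is nearly straight at most locations and scales. Little of it can therefore survive repeated holes in all directions, including its own tangent direction.

We rescale so that $X$ lies in the unit disc, and put
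$$\beta=\alpha/4,\qquad \omega=\sin(\beta/2)\le1/16,\qquad \eta=\omega/2 .$$
In this section $O(\cdot)$ hides only absolute constants.

A first visit is called a *test*. Fix $K=\lceil2\pi/\beta\rceil$ equally spaced unit vectors, called *labels*. Each round has a direction $e$. A test $p$ in that round receives a label $v_p$ within angle $2\beta$ of $-u_p$ and at angle at least $\beta$ from both $e$ and $-e$. Such a label exists because the allowed directions contain a closed arc of length $\beta$.

If $t\in\Gamma(p,v_p,2\beta)$, the test is wrong. The *cone of the test* is the narrower cone $\Gamma_p=\Gamma(p,v_p,\beta)$.

We use three elementary facts.

**(F1)** If $z\in\Gamma(p,v,\theta)$ with $\theta\le\beta$, and $|(z'-p')-(z-p)|\le|z-p|\sin\theta$, then $z'\in\Gamma(p',v,2\theta)$.

**(F2)** A finite family of discs has a disjoint subfamily whose threefold enlargements cover it. This is Vitali's lemma.

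**(F3)** Let some tests have total weight $m$. Suppose each point $z$ of a finite set has a disc $B(z,r)$, $r>0$, containing at least $\lambda r$ of this weight. Then the set is covered by discs centered at tests, of total radius at most $4m/\lambda$. To see this, apply (F2) and recenter each selected disc at a test inside it.

### A. Deciding which measurements to trust

A *batch* is an adaptively chosen sequence of tests $p_1,p_2,\dots$ in the unit disc. Each has a weight $\ell_i\ge0$, chosen before its measurement is seen. The batch has *size at most $L$* if, on every run,
$$2+\sum_i\ell_i+\sum_{i\ge2}|p_i-p_{i-1}|\le L.$$

**Lemma IV.1 (Trust)** Let $0<\varepsilon\le1$. After a batch of size at most $L$, the seeker can declare some tests *trusted* and select discs centered at tests so that:

1. the untrusted tests have total weight at most $\varepsilon$;
2. the discs have total radius at most $\varepsilon$;
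3. for $t$ in the unit disc, the probability that $t$ is unvisited, outside the discs, and in the cone of a trusted test is at most $q\,(L/(\alpha\varepsilon))^{O(1)}$.

*Proof:* Increase $\ell_1$ by $2$, and every other $\ell_i$ by $|p_i-p_{i-1}|$. Let $\mu$ be the measure with mass $\ell_i$ at $p_i$, and let $\mu_v$ be its restriction to tests with label $v$. The total mass is at most $L$. Following the sequence backward from $p_i$, until it leaves $B(p_i,r)$ or reaches $p_1$, shows that
$$\mu(B(p_i,r))\ge r\qquad(0<r\le2).\tag{1}$$

*Statement 1.* Put $\delta=\varepsilon/(3KL)$. Trust a test $p$ if
$$\mu_{v_p}(B(p,r))\ge\delta r\quad\text{for all }0<r\le2 .$$
For each untrusted test with label $v$, choose a violating radius $r_p$, and apply (F2) to the discs $B(p,r_p/3)$. By (1), the selected $r_p$ sum to at most $3L$. These tests therefore weigh at most $3\delta L$. Now sum over the labels.

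*Statement 2.* Put $\lambda=8L/\varepsilon$ and $\Lambda=14\lambda^3$. We cover every unvisited $z\in P$ in the unit disc that violates either of
$$\sup_{r>0}\frac{\mu(B(z,r))}{r}\le\lambda,\qquad \sum_i\frac{\ell_i^2}{|z-p_i|^2}\le\Lambda.\tag{2}$$
By (F3), total radius $\varepsilon/2$ suffices for the points violating the first condition.

For a point $z$ violating only the second, let $r(z)$ be its distance to the nearest test. Apply (F2) to the discs $B(z,2r(z))$, obtaining disjoint discs $B(z_j,2r_j)$. By (1), each has mass at least $r_j$.

Fix $i$, and let $\nu(r)$ be the sum of the $r_j$ with $|z_j-p_i|\le r$. These $r_j$ are at most $r$, so the corresponding discs all lie within $4r$ of any one of their centers. The first condition in (2) thus gives $\nu(r)\le4\lambda r$. It also gives $\nu(r)=0$ for $r<\ell_i/\lambda$. Hence
$$\sum_j\frac{r_j\ell_i^2}{|z_j-p_i|^2}=\ell_i^2\int_{\ell_i/\lambda}^\infty\frac{2\nu(r)}{r^3}\,dr\le8\lambda^2\ell_i .$$
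Summing over $i$ yields $\Lambda\sum_jr_j\le8\lambda^2L$. Discs of radius $7r_j$ around the tests nearest to the $z_j$ cover the points in question. Their total radius is at most $\varepsilon/2$.

*Statement 3.* Let $\chi_i$ indicate that test $i$ is wrong, and let $q_i\le q$ be its conditional mean. Suppose $t$ satisfies (2) and lies in $\Gamma_p$ for a trusted $p$. By (F1), all tests with label $v_p$ within $\omega|t-p|$ of $p$ are wrong. For the power of two $r$ with $2|t-p|\le r<4|t-p|$, it follows that
$$\frac1r\sum_{|p_i-t|\le r}\ell_i\chi_i\ \ge\ \theta:=\frac{\delta\omega}{4}.\tag{3}$$

Set $\tilde\ell_i=\ell_i$ if tests $1,\dots,i$ alone satisfy (2) at $t$, and $\tilde\ell_i=0$ otherwise. Given $t$, this weight is determined before measurement $i$. For each power of two $r$, define
$$M_r=\frac1r\sum_{|p_i-t|\le r}\tilde\ell_i(\chi_i-q_i).$$
Orthogonality of martingale increments gives $\sum_r\mathbb EM_r^2\le\frac43q\Lambda$.

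On the event under study $\tilde\ell_i=\ell_i$ for all $i$, so (3) implies $M_r\ge\theta-q\lambda$ for some $r$. If $q\lambda\le\theta/2$, Chebyshev's inequality bounds the probability by $6q\Lambda/\theta^2$. Otherwise this bound exceeds one. ∎

### B. Sweeping in one direction

Use coordinates $(x,y)$ with $e=(1,0)$, and let $W=\{(x,y):y>\eta|x|\}$. Then $W+W\subset W$. Also, $z-p\in W$ exactly when both $y-\eta x$ and $y+\eta x$ are larger at $z$ than at $p$.

Call a test *upward* or *downward* according to its label. A test $p$ is a *witness* for $z$ if it is upward and $z-p\in W$, or downward and $p-z\in W$. A witness need not exclude $z$, but its cone crosses the horizontal line through $z$.

Given $0<\varepsilon\le1/10$, call $z$ *supported* if, for some $r>0$, its witnesses in $B(z,r)$ weigh at least $\varepsilon r/14$.

**Lemma IV.2 (Sweep)** For any set of unvisited points in a disc of radius $\rho$, the seeker has a closed walk from the center, testing only these points, with the following properties on every run. Its weights are chosen before the corresponding measurements. Its length and total weight are $O(\rho/\varepsilon)$. Afterwards, every point of the set is visited, supported, or covered by a family of discs centered at tests, of total radius $O(\varepsilon\rho)$.

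*Proof:* Put the center at the origin. Call a point *pending* if it has none of the three properties yet. The seeker maintains an *anchor*, initially $(x_0,b_0)=(-\rho,2\rho)$.

At step $j$, take a leftmost pending point $w_j=(x_j,y_j)$. Move the anchor to $(x_j,b_{j-1})$, and put $h_j=b_{j-1}-y_j$.

If $h_j\le0$, the step is a *rise*: visit $w_j$ with weight zero and set $b_j=y_j$.

Otherwise, let $R_j$ be the set of pending points in
$$[x_j,\ x_j+h_j]\times[b_{j-1}-5h_j,\ b_{j-1}-h_j/5].$$
List from left to right the points $p_1,\dots,p_m$ of $R_j$ for which $(p_i+W)\cap R_j$ is empty. Slopes between them have absolute value at most $\eta$. Visit them and return to the anchor, at cost $O(h_j)$.

Give $p_i$ the weight $x(p_{i+1})-x(p_{i-1})$, where $x(p_0)=x_j-h_j$ and $x(p_{m+1})=x_j+2h_j$. The total weight is between $3h_j$ and $4h_j$. There are two cases.

- If the upward tests weigh at least $\varepsilon h_j$, the step is a *drop*: set $b_j=b_{j-1}-\varepsilon h_j$.
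- Otherwise it is a *purge*: set $b_j=b_{j-1}$, and cover the still pending points of $R_j$ by discs of total radius at most $40\varepsilon h_j$.

Every step visits a new point, so the procedure ends. The $x_j$ are nondecreasing, and $-\rho\le b_j\le2\rho$.

*The discs in a purge exist.* Let $z\in R_j$ be unvisited. Along $p_1,\dots,p_m$, the function $y-\eta x$ is nonincreasing and $y+\eta x$ is nondecreasing. The points in $z+W$ therefore form a block $p_a,\dots,p_{a'}$, which is nonempty because $W+W\subset W$. Its weight is at least $D=x(p_{a'+1})-x(p_{a-1})$.

The block lies in $B(z,5D)$. If $a=1$ or $a'=m$, this holds because $D\ge h_j$. Otherwise, $z$ lies horizontally between $p_{a-1}$ and $p_{a'+1}$ and is joined to each by a slope of absolute value at most $\eta$, which again gives the claim.

If half the weight of the block is downward, $z$ is supported. If not, the upward tests of this step in $B(z,5D)$ weigh at least $D/2$. Now apply (F3).

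*Rises and drops.* Let $j$ be a rise, and let $i<j$ be the last index with $b_i-\eta x_i>b_j-\eta x_j$. Index $0$ qualifies, so $i$ exists. Put $\Delta=x_j-x_i$, and let $D$ be the total descent in the drops strictly between $i$ and $j$.

For such a drop $k$ and any of its tests $p$,
$$y_j-b_k\ge\eta(x_j-x_k),\qquad b_k-y(p)\ge h_k/10>\eta|x(p)-x_k|.$$
The upward tests of these drops are therefore witnesses for $w_j$, and they weigh at least $D$. Since $b_k\ge y_j-\eta\Delta-D$ and $h_k\le D/\varepsilon$, they lie within $2\Delta+7D/\varepsilon$ of $w_j$. As $w_j$ was not supported,
$$D\le\frac{\varepsilon}{14}\Big(2\Delta+\frac{7D}{\varepsilon}\Big),\qquad\text{so}\qquad D\le\Delta .$$
The total ascent in steps $i+1,\dots,j$ is thus $b_j-b_i+D\le2\Delta$.

Apply this to the last rise, then to the last rise at or before the resulting $i$, and so on. The total ascent is at most $4\rho$, and hence the total descent is at most $7\rho$. The anchor travels at most $13\rho$, and the $h_j$ of the drops sum to at most $7\rho/\varepsilon$.

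*Purges.* Let $\tau_j$ be the distance traveled by the anchor through step $j$. The *window* of a purge $j$ is $[\tau_j-h_j/4,\tau_j]\subset[-\rho,13\rho]$. If an earlier purge $i$ has $\tau_i$ in this window, then
$$0\le x_j-x_i\le h_j/4,\qquad 3h_j/4\le b_i-y_j\le5h_j/4 .$$
We cannot have $h_j/4\le h_i\le3h_j$, since $w_j$ would then belong to $R_i$. Call $i$ *large* if $h_i>3h_j$ and *small* if $h_i<h_j/4$.

Every test $p$ of a small purge has $y(p)\ge y_i-\eta h_i\ge b_i-h_j/2$. Its downward tests are thus witnesses for $w_j$ within distance $2h_j$, and they weigh at least $h_i$. Since $w_j$ was not supported, the $h_i$ of the small purges sum to at most $h_j$.

Start at the last purge. While the current window contains an earlier large purge, move to the latest one. Suppose this ends at $j^*$. The purges from the start of its window onward have
$$\sum h_i\le2h_{j^*}(1+1/3+1/9+\cdots)=3h_{j^*}.$$
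Remove them and repeat. The windows of the successive $j^*$ are disjoint, so the sum over all purges is at most $12\cdot14\rho$. All the stated bounds follow. ∎

### C. One round

The seeker maintains disjoint *cells* of unvisited points, each with a containing disc. Initially the only cell is $X$, with the unit disc. Put $L_0=6K/\omega$. We maintain three properties: the radii are at most $1$, their sum is at most $L_0$, and a closed walk from the origin of length at most $L_0$ passes through the centers.

To *set aside* a disc is to add it to the final output and remove its points from the cells. To *discard* a point is simply to remove it. Visited points also leave the cells. A round with direction $e$ has four steps.

**1) Sweep.** Sweep every cell. Together these sweeps form a batch of size $O(L_0/\varepsilon)$. Apply Lemma IV.1 with parameter $\varepsilon^2$.

By (F3), the supported points with no trusted witness from their own cell can be covered with total radius $56\varepsilon$. Set aside these discs and those from both lemmas, for a total radius of $O(L_0\varepsilon)$. Then discard every remaining point that lies in the cone of any trusted test. Each point left has a trusted witness from its own cell.

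**2) Split.** Assign each remaining point to the label of one such witness. Fix a cell of radius $\rho$ and a label $v=(\cos\theta,\sin\theta)$. After reflecting $y$ if necessary, $\sin\theta\ge\sin\beta\ge\omega$. Define $\xi(x,y)=x-y\cot\theta$.

Let $S$ consist of the cell's trusted tests with label $v$ that do not lie in $p'+W$ for another such test $p'$. Slopes within $S$ have absolute value at most $\eta$. Since $\eta|\cot\theta|\le1/2$, the functions $\xi$ and $x$ order $S$ in the same way.

Each assigned point $z$ has a witness in $S$. Choose one, $p$, that minimizes $|\xi(p)-\xi(z)|$, and put $s(z)=\xi(p)-\xi(z)$.

No $p'\in S$ has $\xi(p')$ strictly between these two values. Suppose, for instance, that $\xi(p)<\xi(p')<\xi(z)$. Then $y-\eta x$ is no larger at $p'$ than at $p$, so it is smaller at $p'$ than at $z$. The function $y+\eta x$ is a positive combination of $\xi$ and $y-\eta x$, so it too is smaller at $p'$ than at $z$. Thus $p'$ would be a better witness. The other order is symmetric.

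The values $\xi(S)$ partition the image of the disc, an interval of length at most $2\rho/\omega$. Let $g_p$ be the larger gap adjacent to $\xi(p)$. Then
$$|s(z)|\le g_p\le2\rho/\omega,\qquad \sum_{p\in S}g_p\le4\rho/\omega.\tag{4}$$

Write $s=s(z)$ and $h=y(z)-y(p)>0$. The point $z+se$ lies on the axis of $\Gamma_p$, at distance at least $h$ from $p$. Moreover $|s|\le h/\eta+h/\omega=3h/\omega$. Since $z\notin\Gamma_p$ and $h>0$, the vector $z-p$ makes an angle at least $\beta$ with both $v$ and $-v$. Consequently $s\ne0$, and
$$B\big(z+se,\ \omega^2|s|/4\big)\subset\Gamma_p,\qquad |z-p|\le|s|/\omega.\tag{5}$$

Group the points by $p$ and by the integer $k\ge0$ for which $2^{-k-1}g_p<|s|\le2^{-k}g_p$. By (5), each group can be cut into $O(\omega^{-14})$ *pieces* of diameter at most $r=\omega^62^{-k}g_p$. We call $r$ the *width* of the piece. Each point $z$ of the piece satisfies
$$r\le2\omega^6|s(z)|.\tag{6}$$

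**3) Probe.** Visit one point of each piece, called its *probe*, with the width as weight. Do this by retracing the sweeps and making round trips from the witnesses. By (4) and (5), the additional length and the total weight are $O(KL_0\omega^{-16})$.

Apply Lemma IV.1 to this batch with parameter $\varepsilon$. Set aside its discs, and the disc $B(c,r)$ for each untrusted probe $c$ of width $r$. These have total radius at most $2\varepsilon$. Discard the remaining points in cones of trusted probes. Every piece that is still nonempty has a trusted probe.

**4) Merge.** For each label $v$, process the nonempty pieces whose probes have that label, in order of decreasing width. If the current probe is within $r'/\omega$ of an already chosen center of this label and of width $r'$, add the piece to that center's cell. Otherwise make the probe a new center. A center of width $r$ receives the radius $2r/\omega$, which suffices to contain its cell.

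Two centers $c,c'$ with label $v$ and widths $r,r'$ satisfy $\omega|c-c'|>\max(r,r')$. If $c'\in\Gamma(c,v,\beta/2)$, then (F1) places its whole piece in $\Gamma_c$, and the piece would be empty. The same holds with $c$ and $c'$ exchanged. Writing $\pi_v$ for the coordinate perpendicular to $v$, we obtain
$$|\pi_v(c)-\pi_v(c')|\ge\omega|c-c'|>\max(r,r').\tag{7}$$
In particular, the intervals $I_c$ of length $r$ centered at $\pi_v(c)$ are disjoint.

By (4) and (6), each new radius is at most $8\omega^4$ times the radius of the cell from which its center came. By (7), the widths of each label sum to at most $3$, and its centers lie on a path of length at most $2/\omega$. This restores the three properties.

### D. Progress over many rounds

For $F:\mathbb R\to\mathbb R^2$ and $\tau\ne0$, write $Q_\tau F(x)=(F(x+\tau)-F(x))/\tau$. An interval $T\subset(0,\infty)$ is *$\zeta$-unstable at $x$* if
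$$|Q_\tau F(x)-Q_{\tau'}F(x)|>\zeta\quad\text{for some }\tau,\tau'\text{ with }|\tau|,|\tau'|\in T.$$

**Lemma IV.3 (Jump inequality, cf. [11])** Let $F$ be Lipschitz with $F'\in L^2$. Suppose each point of a measurable set $E$ has $m$ intervals that are $\zeta$-unstable and are separated from one another by factors of at least two. Then $|E|=O(\|F'\|_2^2/(m\zeta^2))$.

*Proof:* Let $\phi_n$ average $F'$ over dyadic intervals of length $2^{-n}$, and put $\psi_i=\phi_{i+1}-\phi_i$. The $\psi_i$ are orthogonal and sum to $F'$. Let $A_\tau$ average between $x$ and $x+\tau$. Taking suprema over $2^{-n-1}<|\tau|\le2^{-n}$,
$$G_n:=\sup_\tau|Q_\tau F-\phi_n|\le\sum_{i<n}\sup_\tau|A_\tau\psi_i-\psi_i|+\sum_{i\ge n}\sup_\tau|A_\tau\psi_i|.$$
The term with index $i$ has squared $L^2$ norm $O(2^{-|i-n|}\|\psi_i\|_2^2)$, for the following reasons.

- For $i<n$, the function $\psi_i$ is constant on dyadic intervals of length $2^{-i-1}$. The term vanishes except within $2^{-n}$ of their endpoints, where it is bounded by the adjacent jumps.
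- For $i\ge n$, the function $\psi_i$ integrates to zero on dyadic intervals of length $2^{-i}$, so only two end pieces contribute. By Cauchy–Schwarz, the square of the term is $O\big(2^{2n-i}\int_{|x'-x|\le2^{-n}}|\psi_i|^2\big)$.

Young's inequality now gives $\sum_n\|G_n\|_2^2=O(\|F'\|_2^2)$.

Each unstable interval supplies either an index $n$ with $G_n(x)>\zeta/4$, or indices $n,n'$ with $|\phi_n(x)-\phi_{n'}(x)|>\zeta/2$. Different intervals use disjoint ranges of indices. Markov's inequality bounds the set where the first alternative occurs at least $m/2$ times.

For the second alternative, start the martingale $\phi_n$ at an index $n_0$. Record a stop whenever it has moved more than $\zeta/4$ since the previous stop. Each occurrence after $n_0$ forces a stop. Increments between stops are orthogonal, so the number of stops has integral at most $16\|F'\|_2^2/\zeta^2$. Apply Markov's inequality and let $n_0\to-\infty$. ∎

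*Proof of Proposition III.2:* Put $\zeta=\omega^5$ and $J=\lceil2\pi/\zeta\rceil$. Perform $M=mJ$ rounds, whose directions $e_j$ cycle $m$ times through $J$ equally spaced unit vectors. Output the discs set aside and the discs of the final cells. We choose $m$ and $\varepsilon$ below.

Let $Y$ be the set of final centers with a given label $v$, and fix $c=c_M\in Y$, of width $r$. Recursively, let $c_{j-1}$ be the center of the cell that contained $c_j$ at the start of round $j$. Let $s_j$ be the value $s(c_j)$ in that round.

By (6), the cell of $c_j$ has radius at most $4\omega^5|s_j|$, and these radii at least halve in each round. Together with (4), this gives
$$|c-c_j|\le8\omega^5|s_j|,\qquad |s_{j+1}|\le8\omega^4|s_j|,\qquad r\le2\omega^6|s_j|.$$
By (5), the disc
$$B\big(c+s_je_j,\ \omega^2|s_j|/8\big)\tag{8}$$
lies in a cone emptied in step 1 of round $j$. It therefore contains no point of $Y$.

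Use $x=\pi_v$ as the first coordinate. Interpolate $Y$ linearly and extend horizontally, obtaining a graph $g(x)=(x,f(x))$. By (7), $g$ is $1/\omega$-Lipschitz. Put
$$\varphi(x)=\min\{1,\operatorname{dist}(x,\pi_vY)\},\qquad F=(f,\varphi).$$
Then $\|F'\|_2^2=O(\omega^{-2})$.

Fix $x\in I_c$ and a cycle of rounds $j_0,\dots,j_1$. We claim that $T=[\omega|s_{j_1}|,|s_{j_0}|]$ is $\zeta$-unstable at $x$. Suppose not, and let $a$ be a difference quotient of $f$ at $x$ with step in $T$. Choose $j$ in the cycle such that $e_j$ is within $\zeta$ of $(1,a)/\sqrt{1+a^2}$. Set $\tau=s_j/\sqrt{1+a^2}$, so that $|\tau|\in T$.

Each of the three quantities
$$|g(x)-c|,\qquad |g(x+\tau)-g(x)-\tau(1,a)|,\qquad |\tau(1,a)-s_je_j|$$
is at most $\zeta|s_j|$. Comparing the quotients of $\varphi$ with steps $\tau$ and $-\tau$, and using $\varphi\ge0$, also gives
$$\varphi(x+\tau)\le2\varphi(x)+\zeta|\tau|\le3\zeta|s_j|<1 .$$
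Some point of $Y$ is thus within $3\zeta|s_j|/\omega$ of $g(x+\tau)$, and hence within $6\omega^4|s_j|$ of $c+s_je_j$. This point lies in (8), a contradiction.

The intervals $T$ of different cycles are separated by factors greater than two. Lemma IV.3, applied to the union of the disjoint intervals $I_c$, bounds the sum of the widths in $Y$ by $O(\omega^{-12}/m)$. The final cells therefore have total radius $O(K\omega^{-13}/m)$. This is at most $1/8$ for a polynomial $m$ that does not depend on $\varepsilon$.

The discs set aside have total radius $O(ML_0\varepsilon)$, which is at most $1/8$ for a polynomial $1/\varepsilon$. The whole walk then has polynomial length, and the first sweep visits a point of $X$.

Finally, $t$ is lost only if the event in statement 3 of Lemma IV.1 occurs in one of the $2M$ batches. This has probability at most $q$ times a polynomial quantity, hence at most $1/4$ when $C$ is large enough. ∎

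## V. GENERAL SENSORS AND HIGHER DIMENSIONS

A planar *direction sensor* has readings in a compact metric space. It assigns to each unit vector $b$ a nonempty convex set $\mathcal M(b)$ of probability laws on that space. We require $\{(b,\mu):\mu\in\mathcal M(b)\}$ to be closed, with the weak topology on laws. Given the past, each reading at $p$ has a law chosen by the hider from $\mathcal M((t-p)/|t-p|)$. In the next two results, readings may be repeated.

**Theorem V.1 (Dichotomy)** For every planar direction sensor:

1. If some law belongs to every $\mathcal M(b)$, then $V_N=\Theta(\sqrt N)$, however many readings are taken.
2. Otherwise there are constants $n$ and $C'$, depending only on the sensor, such that $n$ readings per visited point suffice for expected travel at most $C'|t|$, for every finite $P$.

Consider the sensor of Section II. Averaging over $b$ shows that every law is wrong with probability at least $\alpha/\pi$ for some bearing, and the uniform law attains this for all bearings. Hence case 2 holds exactly when $q<\alpha/\pi$.

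*Proof of Theorem V.1:* Case 1 follows from Remark II.1.

In case 2, each law $\mu$ lies outside some $\mathcal M(b)$. Separation gives a continuous function $\psi$, with $|\psi|\le1$, whose mean is positive under $\mu$ and negative throughout $\mathcal M(b)$. By closedness and compactness, the latter property persists for bearings near $b$.

The space of laws is compact. We therefore obtain finitely many pairs $(\psi_j,b_j)$, $j\le k$, and constants $\gamma>0$ and $0<\alpha\le1/2$, with two properties. Every law gives some $\psi_j$ a mean of at least $\gamma$. Every law in $\mathcal M(b)$ gives $\psi_j$ a negative mean when $\angle(b,b_j)<\alpha$.

Take $n$ readings at $p$, choose $j$ with empirical mean at least $\gamma$, and set $u_p=-b_j$. By the Azuma–Hoeffding inequality, this measurement is wrong with conditional probability at most $k\exp(-n\gamma^2/2)$. Theorem III.1 applies once $n$ is large enough. ∎

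**Corollary V.2 (Continuous search)** Let $0<\alpha<\pi$ and $q<\alpha/\pi$. Suppose the treasure is any point of the plane at an unknown distance $D\ge1$, and is detected from distance $1$. If readings satisfying Assumption II.1 can be taken anywhere, it can be found with $O(D)$ expected travel and $O(D)$ expected readings. The constants depend only on $\alpha$ and $q$.

*Proof:* Choose $0<\sigma<1$ with $\alpha'=\alpha-\arcsin\sigma>\pi q$. Let $t'$ be a nearest point of $\sigma\mathbb Z^2$ to $t$. Until detection, the bearings of $t$ and $t'$ differ by at most $\arcsin\sigma$. The readings therefore satisfy Assumption II.1 for $t'$, with parameter $\alpha'$.

Apply the policy of Theorem V.1 to the lattice, which is possible because each call of Search involves finitely many points. Each visited point after the first costs at least $\sigma$ in travel, so the travel bound also bounds the number of readings. ∎

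We now return to one measurement per point.

**Theorem V.3 (Higher dimensions)** For $d\ge3$ and $0<\alpha<\pi$, there is $q_0(d,\alpha)>0$ such that, under Assumption II.1 with $q\le q_0$,
$$V_N=\begin{cases}\Theta\big(N^{1-1/(d-1)}\big),&\alpha\le\pi/2,\\ \Theta(1),&\alpha>\pi/2.\end{cases}$$
The constants depend only on $d$ and $\alpha$.

Comparison with Remark II.1 shows that, when errors of $90^\circ$ are allowed, feedback removes exactly one dimension from the game.

*Proof:* **The case $\alpha\le\pi/2$.** For the lower bound, place a grid in a hyperplane, always report its normal, and apply Remark II.1.

For the upper bound, round $-u_p$ to one of $K$ fixed labels, with error at most $\alpha/2$, and put $q_0=1/(2K)$. Let $J\ge0$ be the least integer with $2^{J(d-1)}\ge N$. Call a point *live* if it is neither visited nor discarded.

At stage $j=0,\dots,J$, consider the $n_j$ dyadic cubes of side $2^{-j}$ that contain live points. In each, visit $m_j=m(J-j+1)$ live points, or all of them if there are fewer. Give each cube that is not exhausted its most frequent label.

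For each label $v$, partition $v^\perp$ into boxes of side $2^{-j}$. Cubes whose centers project into the same box form a *tube*, ordered along $v$. There are $O(2^{j(d-1)})$ tubes.

A section of a tube of length $O(2^{-j})$ contains $O(1)$ centers. Hence there is an integer $a=a(d,\alpha)$ such that, if $Q'$ follows $Q$ by more than $a$ places, then $Q'\subset\Gamma(p,v,\alpha/2)$ for all $p\in Q$. Put $a'=2^dK(a+1)$. Discard a cube if, for some $v$, a cube between $a+1$ and $a'$ places before it in its $v$-tube has label $v$.

Among $a'$ consecutive cubes of a $v$-tube, at most $a+1$ survivors have label $v$. Therefore
$$n_{j+1}\le2^dK(a+1)\big(n_j/a'+O(2^{j(d-1)})\big)=n_j+O(2^{j(d-1)}),$$
and $n_j=O(2^{j(d-1)})$.

Traversing the tree of ancestor cubes implements stage $j$ at cost $O(m_j2^{j(d-2)})$. After stage $J$, visit all remaining live points. Since $d\ge3$, the total cost is
$$O\big(m\,2^{J(d-2)}+N2^{-J}\big)=O\big(m\,N^{1-1/(d-1)}\big).$$

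At stage $j$, the cube containing $t$ can be discarded by at most $Ka'$ pairs of a cube and a label, all fixed before the stage. Each requires at least $m_j/K$ wrong measurements, which has probability at most $\exp(-m_j/(2K^2))$. For a large constant $m$, these probabilities sum to at most $1/2$ over all stages. Repeating the procedure on the unvisited points until it succeeds at most doubles the bound in expectation.

**The case $\alpha>\pi/2$.** Round $u_p$ to one of $K$ labels $v_p$, finely enough that every correct test satisfies
$$\langle t-p,v_p\rangle\ge\gamma|t-p|$$
for a constant $\gamma>0$. Partition the unit ball by cubes of diameter $r$, and test one point in each cube that contains an unvisited point. Call $z$ *consistent* if it satisfies all these inequalities in place of $t$.

Suppose tests $p,p'$ share a label and their cubes contain consistent points $z,z'$. Adding the inequality for $z'$ at $p$ to that for $z$ at $p'$ gives
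$$2\gamma(|p-p'|-r)\le2r.$$
The consistent candidates thus lie in $K$ balls of radius $O(r)$ centered at tests.

Choose a constant $r$ that makes their total radius at most $1/4$. Then choose $q_0$ so that all the tests are correct with probability at least $3/4$. This is the conclusion of Proposition III.2 in $\mathbb R^d$, and the recursion of Section III gives $V_N=O(1)$. Hiding at distance $1$ gives the lower bound. ∎

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

In planar hide-and-seek, one weak bearing per inspected point makes the seeker's security level independent of the number of hiding places, provided the failure rate is small enough. With boundedly many repeated readings, the same holds for every direction sensor that the hider cannot render useless. In higher dimensions, at small failure rates, the worst case is size-independent exactly when the allowed error is below $90^\circ$.

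Two questions remain. The exponent $C$ produced by the proof is large, and the true dependence on $\alpha$ is unknown. Also, the threshold $q=\alpha/\pi$ is proved sharp only with repeated readings. For one reading per point on an arbitrary set, the range $\alpha^C<q<\alpha/\pi$ is not settled here.
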